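\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{A sharp threshold for linear convergence\\ of Coordinatewise-Soft-Impute on all data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clinical records contain few visits per patient, and the analyst does not control their timing. An algorithm that fits progression curves to such records should therefore be reliable for every pattern of visits. Coordinatewise-Soft-Impute (CSI) fits the curves, together with a treatment effect, in an orthonormal basis of $K$ functions on a grid of $T$ times. Wang et al.\ showed that it converges, without giving a rate. Known linear rates require a condition on the unknown solution or a model for the data. We show that the basis alone can guarantee a linear rate. If $T\ge K(K+1)/2$, then for almost every basis the minimizer is unique and CSI converges linearly from any starting point, simultaneously for all cohorts, visit patterns, data and penalties, whenever the treatment effect is identifiable. The constant in the rate depends only on the basis. If $T<K(K+1)/2$, no basis has this property, and the error after $k$ steps can be at least of order $k^{-1/2}$. We also treat prescribed function spaces such as splines, and we find the exact worst-case rate of Soft-Impute under dropout.
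\end{abstract}

\section{Introduction}

A patient's condition is usually measured at a handful of irregular times, and a surgery or another treatment may occur between two of them. Matrix completion offers a way to reconstruct the whole trajectory without distributional assumptions. Kidzi\'nski and Hastie \cite{KH} expand each trajectory in a fixed basis and penalize the nuclear norm of the coefficients. Wang, Zhang, Deng, Huang and Kidzi\'nski \cite{Wang} add a treatment effect and fit the model with Coordinatewise-Soft-Impute (CSI). Their main theorem states that CSI converges to a global minimizer from any initialization.

That theorem does not say whether the fitted curves are unique, or how fast they are reached. Both questions are delicate, because a patient often has fewer visits than there are basis functions, so the loss is not strongly convex. General theory gives linear convergence under regularity conditions at the solution \cite{ZS,FNP}. These conditions depend on the data and on the penalty, and they can fail.

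In this paper we remove the conditions on the solution. We make three contributions. First, we prove a dichotomy for bases. Either CSI converges linearly on \emph{all} identifiable instances, with one constant for all cohort sizes and visit patterns, or it is as slow as $k^{-1/2}$ on one of them. Second, we locate the boundary. The first alternative holds for almost every basis when $T\ge K(K+1)/2$, and for no basis otherwise. For any prescribed function space, an arbitrarily small change of the penalty restores linear convergence on all instances. Third, when values are missing only through dropout, we give an explicit rate for every basis, and the optimal rate for ordinary Soft-Impute.

Section~\ref{sec:problem} sets up the problem and reviews earlier results. Section~\ref{sec:model} recalls the algorithm and defines the quantities that govern it. Section~\ref{sec:conv} contains the main theorem, Section~\ref{sec:dropout} treats dropout, and Section~\ref{sec:future} lists open questions. All proofs are in the appendix.

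\section{Problem statement and related work}\label{sec:problem}

A \emph{basis} is a matrix $B\in\RR^{T\times K}$ with $B'B=I_K$. Its rows are $b_1',\dots,b_T'$. ``Almost every basis'' refers to the uniform distribution on the manifold of such matrices.

There are $N$ patients. Patient $i$ is seen at the times $\Omega_i\subseteq\{1,\dots,T\}$, and $\Omega=\{(i,t):t\in\Omega_i\}$. The map $P_\Omega$ sets the entries outside $\Omega$ to zero, and $P_\Omega^\perp=\mathrm{Id}-P_\Omega$. The zero-one matrix $I_S\in\RR^{N\times T}$ has $(I_S)_{it}=1$ when patient $i$ has been treated by time $t$. We call $(N,\Omega,I_S)$ a \emph{design}. A design together with data $Y\in\RR^{N\times T}$ and a penalty $\lambda>0$ is an \emph{instance}. The problem of \cite{Wang} is
\begin{equation}\label{eq:problem}
\min_{W\in\RR^{N\times K},\ \mu\in\RR}\ \frac12\|P_\Omega(Y-WB'-\mu I_S)\|_F^2+\lambda\|W\|_* .
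\end{equation}
Write $J=P_\Omega(I_S)$. If $J=0$, we call the design \emph{untreated} and fix $\mu=0$, which gives the problem of \cite{KH}. We write $\|\cdot\|_\op$ for the spectral norm, $\ip{\cdot}{\cdot}$ for the trace inner product, and $\Sym^K$ for the symmetric $K\times K$ matrices. Two lines of work bear on the speed of CSI.

\subsection{Rates for a given instance}

Soft-Impute \cite{MHT} and its longitudinal version \cite{KH} have $O(1/k)$ guarantees. CSI is a proximal gradient method, so its objective gap is also $O(1/k)$ \cite{BT}. For the iterates, semialgebraicity gives a power rate with an unspecified, instance-dependent exponent; see \cite{BNPS}.

Zhou and So \cite{ZS} prove an error bound for nuclear norm regularization, and hence linear convergence, under strict complementarity. They also show that the bound can fail without it. Uniqueness, quadratic growth and stability at a given solution are characterized in \cite{CS,HP,FNP,Nghia}. Our space $\cD(G)$ below is an object of the kind used in these papers, and we claim no novelty for the fact that its vanishing implies a linear rate. Our question is when it vanishes for all instances at once. Under a statistical model, Agarwal, Negahban and Wainwright \cite{ANW} obtain geometric convergence up to the statistical error.

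\subsection{Generic problems}

Regularity conditions typically hold after a generic perturbation of the problem \cite{AHO,DIL}. For the lasso, a generic design matrix gives uniqueness for all responses \cite{Tib}. In \eqref{eq:problem}, however, the measurement operator is far from generic. It acts row by row, and the span of $B$ has only $K(T-K)$ parameters however large $N$ is.

For $B=I$ and $G'G=I$ in an untreated design, our condition $\cD(G)=\{0\}$ is the strong inner product property of Curtis and Shader \cite{CuSh}, who interpret it as transversality. In sparse Stiefel optimization, Chen and Huang \cite{CH} restore this transversality by perturbing the orthogonality constraint. Theorem~\ref{thm:space} uses a similar device. Theorem~\ref{thm:main} keeps $B'B=I$, and this is what produces a threshold. To our knowledge, the threshold, the uniformity over designs and the rates in Section~\ref{sec:dropout} are new.

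\section{The role of the basis in CSI}\label{sec:model}

\subsection{The algorithm}

Let $S_\lambda$ replace each singular value $d$ of a matrix by $\max\{d-\lambda,0\}$. For fixed $W$, the best treatment effect is $\mu(W)=\ip{Y-WB'}{J}/\|J\|_F^2$, with $\mu(W)=0$ if $J=0$. CSI \cite{Wang} iterates
\[
W^{(k+1)}=S_\lambda\big((P_\Omega(Y-\mu^{(k)}I_S)+P_\Omega^\perp(W^{(k)}B'))B\big),\qquad \mu^{(k+1)}=\mu(W^{(k+1)}).
\]
Discarding the first iterate if necessary, we assume that $\mu^{(0)}=\mu(W^{(0)})$.

Let $\Pi$ be the orthogonal projection onto $\cR=\{R\in\RR^{N\times T}:P_\Omega(R)=R,\ \ip RJ=0\}$, and put $\cA W=\Pi(WB')$. The operator $\cA$ has norm at most one. Minimizing \eqref{eq:problem} over $\mu$ leaves
\[
F(W)=\frac12\|\Pi Y-\cA W\|_F^2+\lambda\|W\|_*,\qquad F^*=\min F,
\]
and the iteration becomes
\begin{equation}\label{eq:pg}
W^{(k+1)}=S_\lambda\big(W^{(k)}+(\Pi Y-\cA W^{(k)})B\big).
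\end{equation}

\subsection{Two constants}

The first constant measures how well the treatment can be told apart from natural progression:
\[
\eta=\min_W\frac{\|J-P_\Omega(WB')\|_F^2}{\|J\|_F^2}\in[0,1],\qquad \eta=1\ \text{ if }J=0 .
\]
For $J\ne0$, we have $\eta>0$ exactly when $\mu$ is identifiable in the unpenalized model. It suffices that one patient's treatment step cannot be interpolated, at that patient's visits, by the basis. For $X=P_\Omega(HB')$ the definition gives $\ip XJ^2\le(1-\eta)\|X\|_F^2\|J\|_F^2$, and therefore
\begin{equation}\label{eq:eta}
\|\cA H\|_F^2\ge\eta\,\|P_\Omega(HB')\|_F^2 .
\end{equation}

The second constant depends only on the basis. Call $G\in\RR^{N\times K}$ \emph{admissible} for a design if $G=RB$ for some $R\in\cR$ and $\|G\|_\op\le1$. Define
\[
q_G(H)=\|H\|_F^2-\tr\big((G'H)^2\big),\qquad
c(B)=\inf\frac{q_G(H)+\|P_\Omega(HB')\|_F^2}{\|H\|_F^2}.
\]
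The infimum runs over all untreated designs of all sizes, all admissible $G$ and all $H\ne0$. Lemma~\ref{lem:matrix} shows that $c(B)\ge0$. An admissible matrix stays admissible when the treatment is removed, so the ratio is at least $c(B)$ in treated designs too.

\section{Convergence Analysis}\label{sec:conv}

Let $(\hat W,\hat\mu)$ be the limit of CSI, and put $e_k=\|W^{(k)}-\hat W\|_F$. Bounds on $e_k$ control the other errors: $F(W^{(k+1)})-F^*\le e_k^2/2$ by Lemma~\ref{lem:descent}, and $|\mu^{(k)}-\hat\mu|\le e_k/\|J\|_F$ when $J\neq0$.

We call a design \emph{degenerate} if, for every $\lambda>0$, both of the following hold. Some $Y$ gives infinitely many minimizers, and some $Y$ and starting point give
\begin{equation}\label{eq:slow}
e_k\ge\frac1{46\sqrt k}\qquad\text{for all large }k .
\end{equation}

\begin{theorem}\label{thm:main}
Let $1\le K<T$.
\begin{enumerate}
\item[(a)] Suppose that $c(B)>0$. Every instance with $\eta>0$ has a unique minimizer, and $\|\hat W\|_F\le\|P_\Omega(Y)\|_F/\sqrt{c(B)\eta}$. For every starting point and every $k\ge0$,
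\begin{equation}\label{eq:main}
e_{k+1}^2\le\frac{e_k^2}{1+\kappa},\qquad
\kappa=c(B)\min\Big\{\eta,\frac{\lambda}{2\rho}\Big\},\qquad \rho=\|\hat W\|_\op+e_0 .
\end{equation}
Every instance with $\eta=0$ has $e_k=O(k^{-1/2})$.
\item[(b)] If $c(B)=0$, there is a degenerate design with $J\ne0$ and $\eta>0$.
\item[(c)] If $T\ge K(K+1)/2$, then $c(B)>0$ for almost every basis. If the matrices $b_tb_t'$ do not span $\Sym^K$, then $c(B)=0$. In particular, if $T<K(K+1)/2$, then $c(B)=0$ for every basis.
\item[(d)] If $T=K(K+1)/2$ and $c(B)>0$, there is a degenerate design with $\eta=0$. Thus in (a) the hypothesis $\eta>0$ cannot be dropped, and the exponent $1/2$ cannot be improved.
\end{enumerate}
\end{theorem}

The exceptional null set in (c) is fixed before the instance is chosen. The visits, the data and $\lambda$ may all depend on $B$, and the solution may violate strict complementarity. By (a), reducing the error by a factor $\varepsilon\le1/2$ takes
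\[
O\big((\eta^{-1}+\rho/\lambda)\log(1/\varepsilon)\big)
\]
iterations, with a constant that depends only on $B$. This count is bounded independently of $N$ when the entries of $Y$ and $W^{(0)}$ are bounded, $\eta$ is bounded below, and $\lambda$ is any fixed multiple of $\sqrt N$.

The factor $\rho/\lambda$ is needed for every basis. Take two untreated patients and a unit vector $v\in\RR^K$. The first patient is fully observed with data $(\lambda+\sigma)Bv$, where $\sigma>0$, and the second is unobserved. The minimizer is $(\sigma,0)'v'$. Starting from $(\sigma,w_0)'v'$ with $w_0>0$, the second row of $W^{(k)}$ is $w_kv'$, where
\[
w_{k+1}=w_k\Big(1-\frac{\lambda}{\sqrt{(\lambda+\sigma)^2+w_k^2}}\Big)\ge\frac{w_k}{1+\lambda/\sigma}.
\]

The experiments in \cite{Wang} use $T=51$ and $K\in\{7,9\}$, which is above the threshold. Classical bases, however, can lie in the exceptional set. For polynomials with $K\ge3$, the $b_tb_t'$ span at most $2K-1<K(K+1)/2$ dimensions. If two nonzero curves $Bu$ and $Bw$ have disjoint supports, as for splines with enough knots, then every $b_tb_t'$ is orthogonal to $uw'+wu'$. In both cases $c(B)=0$.

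Such function spaces can still be used. For $C\in\RR^{K\times K}$ with $\|C\|_\op<1$, append $K$ grid points that are never observed and use the basis
\[
B_C=\begin{pmatrix}BC\\(I-C'C)^{1/2}\end{pmatrix}.
\]
For invertible $C$, the curves on the original grid range over the same space as before. In the original coefficients the penalty becomes $\lambda\|W(C')^{-1}\|_*$, and $C$ may be arbitrarily close to $I$.

\begin{theorem}\label{thm:space}
Let $B$ be any basis, with $1\le K\le T$. For Lebesgue almost every $C$ with $\|C\|_\op<1$, the basis $B_C$ has the following property. Every instance with visits on the original grid has a unique minimizer, and CSI converges linearly from every starting point, even if $\eta=0$. If $\eta>0$, then \eqref{eq:main} holds with $c(B)$ replaced by a positive constant that depends only on $B$ and $C$.
\end{theorem}

We derive both theorems from seven lemmas, proved in Appendix~\ref{app:proofs}. The first is the standard proximal gradient inequality \cite{BT}.

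\begin{lemma}\label{lem:descent}
The values $F(W^{(k)})$ are nonincreasing. For every $Z$, $k\ge0$ and $n\ge1$,
\[
\|W^{(k+n)}-Z\|_F^2+2n\big(F(W^{(k+n)})-F(Z)\big)\le\|W^{(k)}-Z\|_F^2 .
\]
The distance to each minimizer is nonincreasing, and the iterates converge to a minimizer.
\end{lemma}

The second lemma expresses the curvature of the nuclear norm through $q_G$. Other forms of quadratic growth for this norm appear in \cite{ZS,Nghia}. Our lower bound is polynomial in $G$ and involves no gap between its singular values. This is what allows a constant that is uniform over instances.

\begin{lemma}\label{lem:matrix}
Let $\|G\|_\op\le1$. Then $0\le q_G(H)\le2\|H\|_F^2$. Moreover, $q_G(H)=0$ if and only if $H=G\Delta$ for some $\Delta\in\Sym^K$ with $G'G\Delta=\Delta$. For every $W$,
\begin{equation}\label{eq:matrix}
q_G(W)\le4\|W\|_\op\big(\|W\|_*-\ip GW\big).
\end{equation}
\end{lemma}

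The directions seen by neither $q_G$ nor the loss form the space $G\cD(G)$, where
\[
\cD(G)=\{\Delta\in\Sym^K:\ G'G\Delta=\Delta,\ \cA(G\Delta)=0\}.
\]
Note that $G\Delta$ and $\Delta$ have the same nonzero singular values whenever $G'G\Delta=\Delta$. The next lemma describes $F$ in these terms. We write $D_-\succeq0$ for the negative part of a symmetric matrix $D$.

\begin{lemma}\label{lem:growth}
Let $W_\circ$ minimize $F$, and put $R=(\Pi Y-\cA W_\circ)/\lambda$ and $G=RB$. Then $G$ is admissible, $\ip G{W_\circ}=\|W_\circ\|_*$ and $q_G(W_\circ)=0$. Furthermore:
\begin{enumerate}
\item[(i)] If $H=W-W_\circ$, $\rho>0$ and $\|W\|_\op\le\rho$, then $2(F(W)-F^*)\ge\|\cA H\|_F^2+\frac{\lambda}{2\rho}q_G(H)$.
\item[(ii)] On each bounded set, $\dist(W-W_\circ,G\cD(G))^2\le L\,(F(W)-F^*)$ for some constant $L$.
\item[(iii)] $W_\circ=GD_\circ$ with $D_\circ\succeq0$ and $G'GD_\circ=D_\circ$. For every $D\in\Sym^K$ with $G'GD=D$,
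\[
F(GD)-F^*=\tfrac12\|\cA(G(D-D_\circ))\|_F^2+2\lambda\tr D_- .
\]
\end{enumerate}
\end{lemma}

The following two lemmas turn $\cD(G)$ into upper and lower bounds on the error. The exponent $1/2$ arises in a similar way for alternating projections involving the semidefinite cone \cite{OSW}.

\begin{lemma}\label{lem:upper}
Let $G$ be as in Lemma~\ref{lem:growth}. If $\cD(G)=\{0\}$, the minimizer is unique and CSI converges linearly. If $\dim\cD(G)=1$, then $e_k=O(k^{-1/2})$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Suppose that a design has an admissible $G$ with $\cD(G)\ne\{0\}$. If $\eta>0$ or $\dim\cD(G)=1$, the design is degenerate.
\end{lemma}

Cohorts of all sizes can be compressed into a single finite one.

\begin{lemma}\label{lem:compact}
The infimum defining $c(B)$ is attained. Hence $c(B)=0$ if and only if some untreated design has an admissible $G$ with $\cD(G)\ne\{0\}$.
\end{lemma}

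The last lemma says when varying the basis eliminates $\cD(G)$ for all residuals at once.

\begin{lemma}\label{lem:sard}
Fix a design and a smooth family of bases $B_\theta$ indexed by a manifold $\Theta$. Suppose that for every $\theta\in\Theta$, $R\in\cR$ and nonzero $\Delta\in\cD(RB_\theta)$, the family has a tangent vector $\dot B$ at $\theta$ with $\ip{R\dot B}{RB_\theta\Delta}\ne0$. Then, for almost every $\theta$, we have $\cD(RB_\theta)=\{0\}$ for all $R\in\cR$.
\end{lemma}

\section{Dropout study}\label{sec:dropout}

A design is \emph{monotone} if the sets $\Omega_i$ are totally ordered by inclusion. This happens when all patients follow one schedule and each leaves the study at some time. For such designs the basis need not be generic, and the constants are explicit.

\begin{theorem}\label{thm:dropout}
Let $1\le K\le T$.
\begin{enumerate}
\item[(a)] For every basis and every instance with a monotone design and $\eta>0$, the minimizer is unique. If $F_0=F(W^{(0)})>0$, then for all $k\ge0$,
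\[
e_{k+1}^2\le\Big(1+\frac{\eta\lambda^2}{6F_0}\Big)^{-1}e_k^2 .
\]
\item[(b)] Let $B=I_T$ and $J=0$, so that CSI is Soft-Impute. For every monotone instance with $\sigma=\|\hat W\|_\op>0$ and every starting point,
\[
e_k=O(r^k),\qquad r=1-\frac{\lambda}{2(\lambda+\sigma)} .
\]
For all $\lambda,\sigma>0$, some monotone $2\times2$ instance and starting point give $e_k=\Theta(r^k)$.
\item[(c)] If $B=I_T$ and $J=0$, every design that is not monotone is degenerate.
\end{enumerate}
\end{theorem}

Thus Soft-Impute converges linearly for all data and all starting points if and only if the pattern is monotone. In that case its worst-case rate $r$ does not depend on the size of the matrix, the rank of the solution or the fraction of missing entries.

\section{Conclusion and Future Work}\label{sec:future}

Whether CSI converges linearly on all identifiable instances is a property of the basis. Almost every basis has it once $T\ge K(K+1)/2$, and none has it on a shorter grid.

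Several questions remain. Our proof that $c(B)>0$ uses Sard's theorem and compactness, so it gives no numerical lower bound; the typical size of $c(B)$ for a random basis is open. We do not know whether $\eta>0$ can be dropped from Theorem~\ref{thm:main}(a) for almost every basis when $T$ is strictly above the threshold. Finally, our slow examples use a chosen starting point, and it would be useful to classify the designs that can be slow from the zero initialization.

\appendix
\section{Proofs}\label{app:proofs}

We use two standard facts. First, $G\in\partial\|W\|_*$ if and only if $\|G\|_\op\le1$ and $\ip GW=\|W\|_*$. Second, $S_\lambda(X)$ minimizes $\frac12\|W-X\|_F^2+\lambda\|W\|_*$ over $W$ \cite[Theorem 2.1]{CCS}.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $Q(W)=F(W)+\frac12\|W-W^{(k)}\|_F^2-\frac12\|\cA(W-W^{(k)})\|_F^2$, so that $Q\ge F$. Up to a constant, $Q(W)$ equals $\frac12\|W-X\|_F^2+\lambda\|W\|_*$, where $X$ is the argument of $S_\lambda$ in \eqref{eq:pg}. So $Q$ is $1$-strongly convex with minimizer $W^{(k+1)}$, and
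\[
F(W^{(k+1)})+\tfrac12\|W^{(k+1)}-Z\|_F^2\le Q(Z)\le F(Z)+\tfrac12\|W^{(k)}-Z\|_F^2 .
\]
Taking $Z=W^{(k)}$ gives monotonicity. Summing over $n$ steps and using monotonicity gives the stated inequality. The function $F$ is coercive, so we may take $Z$ to be a minimizer. Then the distance to $Z$ is nonincreasing and $F(W^{(k)})\to F^*$. Hence the iterates have a cluster point that is a minimizer, and the distance to it decreases to zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
With $\Delta=G'H$ we have $|\tr\Delta^2|\le\|\Delta\|_F^2\le\|H\|_F^2$, which gives the bounds on $q_G$. Also $q_G(H)=0$ if and only if $\Delta$ is symmetric and $GG'H=H$. In that case $H=G\Delta$ and $G'G\Delta=\Delta$. The converse follows by substitution.

For \eqref{eq:matrix}, let $W=U\diag(d_a)V'$ be a compact singular value decomposition and put $M=U'GV$. Then $\|M\|_\op\le1$, $\ip GW=\sum_ad_aM_{aa}$ and $\tr((G'W)^2)=\sum_{a,b}d_ad_bM_{ab}M_{ba}$. Each row of $M$ has norm at most one, so
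\[
-\sum_{a\ne b}d_ad_bM_{ab}M_{ba}\le\sum_{a\ne b}d_a^2M_{ab}^2\le\sum_ad_a^2(1-M_{aa}^2).
\]
Therefore $q_G(W)\le2\sum_ad_a^2(1-M_{aa}^2)\le4\|W\|_\op\sum_ad_a(1-M_{aa})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The optimality condition is $G\in\partial\|W_\circ\|_*$. So $G$ is admissible, $\ip G{W_\circ}=\|W_\circ\|_*$, and $q_G(W_\circ)=0$ by \eqref{eq:matrix}. Expanding the square gives
\begin{equation}\label{eq:identity}
F(W)-F^*=\tfrac12\|\cA(W-W_\circ)\|_F^2+\lambda\big(\|W\|_*-\ip GW\big).
\end{equation}
The form $q_G$ is positive semidefinite and vanishes at $W_\circ$, so $q_G(W)=q_G(W-W_\circ)$. Now \eqref{eq:matrix} gives (i). The right side of (i) is a positive semidefinite quadratic form with null space $G\cD(G)$, which gives (ii).

By Lemma~\ref{lem:matrix}, $W_\circ=GD_\circ$ with $D_\circ$ symmetric and $G'GD_\circ=D_\circ$. For any symmetric $D$ with $G'GD=D$,
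\[
\|GD\|_*-\ip G{GD}=\|D\|_*-\tr D=2\tr D_- .
\]
This shows that $D_\circ\succeq0$, and with \eqref{eq:identity} it gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
If $\cD(G)=\{0\}$, Lemma~\ref{lem:growth}(ii) gives uniqueness, and Lemma~\ref{lem:descent} gives $(1+2/L)e_{k+1}^2\le e_k^2$.

Now let $\cD(G)=\RR\Delta$ with $\|\Delta\|_F=1$. By Lemma~\ref{lem:growth}(iii),
\[
\psi(s):=F(W_\circ+sG\Delta)-F^*=2\lambda\tr(D_\circ+s\Delta)_- .
\]
This function is convex and coercive, so its zero set is a compact interval $[s_-,s_+]$. Put $D=D_\circ+s_+\Delta\succeq0$.

We claim that some unit vector $v\in\ker D$ has $v'\Delta v\le0$ and $\Delta v\ne0$. Otherwise, let $E=(\ker D\cap\ker\Delta)^\perp$. Then $x'Dx>0$ on the compact set of unit vectors $x\in E$ with $x'\Delta x\le0$. So for small $\tau>0$ the matrix $D+\tau\Delta$ is positive definite on $E$. It annihilates $E^\perp$, hence it is positive semidefinite. This contradicts the definition of $s_+$.

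Put $w=\Delta v$, $a=1/(1+\|D\|_\op)$ and $x=v-a\tau w$, where $0\le\tau\le1$. Then $\|x\|\le2$ and
\[
x'(D+\tau\Delta)x\le-2a\tau^2\|w\|^2+a^2\tau^2\,w'(D+\tau\Delta)w\le-a\tau^2\|w\|^2 .
\]
Thus $\psi(s_++\tau)\ge\frac12\lambda a\|w\|^2\tau^2$. The same argument applies at $s_-$. So on bounded sets $\psi(s)$ is at least a positive multiple of $\dist(s,[s_-,s_+])^2$.

Let $W$ range over a bounded set and put $\delta=F(W)-F^*$. By Lemma~\ref{lem:growth}(ii), $W$ is within $O(\delta^{1/2})$ of some $W_\circ+sG\Delta$. Since $F$ is Lipschitz on bounded sets, $\psi(s)=O(\delta^{1/2})$. Hence $\dist(W,\arg\min F)=O(\delta^{1/4})$.

Put $u_k=\dist(W^{(k)},\arg\min F)^2$. Lemma~\ref{lem:descent} now gives $u_{k+1}+\gamma u_{k+1}^2\le u_k$ for some $\gamma>0$. While $u_{k+1}>0$, this implies $1/u_{k+1}-1/u_k\ge\gamma/(1+\gamma u_0)$, so $u_k=O(1/k)$. All iterates after the $k$th stay within $\sqrt{u_k}$ of the minimizer nearest to $W^{(k)}$. Therefore $e_k\le2\sqrt{u_k}$.
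\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Write $G=RB$ with $R\in\cR$, and $\cD=\cD(G)$. Let $P$ be the orthogonal projector onto $\ker(I-G'G)$. Every $\Delta\in\cD$ satisfies $\Delta=P\Delta P$. Fix a nonzero $\Delta_0\in\cD$.

\emph{Step 1: a common isotropic vector.} We find a unit vector $v=Pv$ with
\begin{equation}\label{eq:v}
\Delta_0v\ne0,\qquad v'\Delta v=0\quad\text{for all }\Delta\in\cD .
\end{equation}
If $\eta>0$, then \eqref{eq:eta} gives $P_\Omega(G\Delta B')=0$ for all $\Delta\in\cD$. So each row $g_i'$ of $G$ satisfies $g_i'\Delta g_i=\sum_tR_{it}(G\Delta B')_{it}=0$. Since $G\Delta_0\ne0$, some $i$ has $\Delta_0g_i\ne0$, and we take $v=Pg_i/\|Pg_i\|$. If instead $\dim\cD=1$, note that $\tr\Delta_0=\ip R{\cA(G\Delta_0)}=0$. So $\Delta_0$ has eigenvalues of both signs, and a suitable combination of two corresponding eigenvectors satisfies \eqref{eq:v}.

\emph{Step 2: the data.} For $D_\circ\succeq0$ with $PD_\circ=D_\circ$, put $W_\circ=GD_\circ$ and $Y=P_\Omega(W_\circ B')+\lambda R$. Then $\Pi Y-\cA W_\circ=\lambda R$ and $G\in\partial\|W_\circ\|_*$, so $W_\circ$ is a minimizer. By Lemma~\ref{lem:growth}(ii) and (iii), the minimizers are the matrices $G(D_\circ+\Delta)$ with $\Delta\in\cD$ and $D_\circ+\Delta\succeq0$. For $D_\circ=P$ there are infinitely many.

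From now on take $D_\circ=P-vv'$. By \eqref{eq:v}, $v'(D_\circ+\Delta)v=0$ for all $\Delta\in\cD$. Hence every minimizer annihilates $v$, and
\begin{equation}\label{eq:ev}
e_k\ge\|W^{(k)}v\| .
\end{equation}

\emph{Step 3: comparison points.} For $\Delta\in\cD$ with $\|\Delta\|_F\le1/2$, put $\tau=\|\Delta v\|$ and
\[
Z(\Delta)=G(D_\circ+\Delta+2\tau^2vv').
\]
The matrix in parentheses is positive semidefinite. Indeed, it annihilates $\ker P$, and at $\alpha v+y$ with $y=Py\perp v$ its quadratic form is at least $\frac12\|y\|^2-2|\alpha|\tau\|y\|+2\alpha^2\tau^2\ge0$. By Lemma~\ref{lem:growth}(iii), and because $\Delta v\perp v$,
\begin{equation}\label{eq:comparison}
F(Z(\Delta))-F^*\le2\tau^4,\qquad\|Z(\Delta)v\|\ge\tau .
\end{equation}

\emph{Step 4: the orbit.} Let $p(W)=\dist(W-W_\circ,G\cD)$. By Lemma~\ref{lem:growth}(ii), there is $\beta\ge1$ with $8p(W)^2\le\beta^2(F(W)-F^*)$ whenever $\|W-W_\circ\|_F\le1$. Scale $\Delta_0$ so that $\|\Delta_0\|_F=1/(16\beta)$, and start at $W^{(0)}=W_\circ+G\Delta_0$. All iterates stay within $1/(16\beta)$ of $W_\circ$.

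We construct times $0=k_0<k_1<\cdots$. Let $G\Delta_j$, with $\Delta_j\in\cD$, be the orthogonal projection of $W^{(k_j)}-W_\circ$ onto $G\cD$. Put $\tau_j=\|\Delta_jv\|\le\|\Delta_j\|_F\le1/(16\beta)$. The induction hypothesis is
\[
\tau_j>0,\qquad p(W^{(k_j)})\le\tau_j/8 ,
\]
and it holds for $j=0$. Given it for $j$, we have $\|W^{(k_j)}-Z(\Delta_j)\|_F\le\tau_j/8+2\tau_j^2\le\tau_j/4$. Set
\[
n_j=\Big\lfloor\frac1{64\tau_j^2}\Big\rfloor\ge\frac1{128\tau_j^2},\qquad k_{j+1}=k_j+n_j .
\]
Lemma~\ref{lem:descent} and \eqref{eq:comparison} give
\[
\|W^{(k_{j+1})}-Z(\Delta_j)\|_F^2+2n_j\big(F(W^{(k_{j+1})})-F^*\big)\le\frac{\tau_j^2}{16}+4n_j\tau_j^4\le\frac{\tau_j^2}8 .
\]
The first term yields $\|W^{(k_{j+1})}v\|\ge(1-8^{-1/2})\tau_j\ge5\tau_j/8$. The second yields $F(W^{(k_{j+1})})-F^*\le8\tau_j^4$, so $p(W^{(k_{j+1})})\le\beta\tau_j^2\le\tau_j/16$. Since $W_\circ v=0$, it follows that $\tau_{j+1}\ge5\tau_j/8-\tau_j/16\ge\tau_j/2$. Hence $p(W^{(k_{j+1})})\le\tau_{j+1}/8$, which closes the induction.

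Finally, let $k_j\le k\le k_{j+1}$ with $j\ge1$. By \eqref{eq:ev}, $e_k\ge e_{k_{j+1}}\ge\tau_j/2\ge\tau_{j-1}/4$. Also $k\ge n_{j-1}\ge1/(128\tau_{j-1}^2)$. As $4\sqrt{128}<46$, this proves \eqref{eq:slow}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
In an untreated design, $G$ is admissible exactly when $G'G\preceq I$ and its $i$th row lies in the span of $\{b_t:t\in\Omega_i\}$ for each $i$. Take such a $G$ and any $H$.

For each $O\subseteq\{1,\dots,T\}$, let $X_O$ consist of the rows of $[G\ H]$ with $\Omega_i=O$. Replace these patients by $2K$ patients with the same visit set, whose rows are those of $(X_O'X_O)^{1/2}$. If there were no such patients, the new rows are zero. Each block keeps its row space and its Gram matrix. So the replacement preserves admissibility, $G'H$, $\|H\|_F$ and $\|P_\Omega(HB')\|_F$.

It therefore suffices to take the infimum over one design, with $2K\cdot2^T$ patients. There the admissible $G$ and the $H$ of unit norm form a compact set, so the infimum is attained. The second assertion follows from Lemma~\ref{lem:matrix}.
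\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sard}]
We use the parametric transversality theorem \cite[Chapter 2, \S3]{GP}: if a smooth map $\Phi$ on a product of manifolds $\cR\times\Theta$ is transversal to a submanifold of its target, then so is $\Phi(\cdot,\theta)$ for almost every $\theta$.

Take $\Phi(R,\theta)=I-G'G\in\Sym^K$ with $G=RB_\theta$. For $0\le j\le K$, the symmetric matrices of rank $j$ form a submanifold $\mathcal M_j$. Its tangent space at $X$ is $\{AX+XA':A\in\RR^{K\times K}\}$, and its normal space is $\{\Delta\in\Sym^K:X\Delta=0\}$. At $X=\Phi(R,\theta)$, the normal vectors are thus the symmetric $\Delta$ with $G'G\Delta=\Delta$. The derivative of $\ip\Delta\Phi$ in the direction $(\dot R,\dot B)$ is
\[
-2\ip{\dot R}{\cA(G\Delta)}-2\ip{R\dot B}{G\Delta}.
\]
For a normal vector $\Delta$, the first term vanishes for all $\dot R\in\cR$ exactly when $\Delta\in\cD(G)$. By hypothesis, then, no nonzero normal vector annihilates the whole derivative. So $\Phi$ is transversal to every $\mathcal M_j$. For almost every $\theta$ the same holds for $\Phi(\cdot,\theta)$, and this says that $\cD(RB_\theta)=\{0\}$ for all $R\in\cR$.
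\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Apply Lemma~\ref{lem:growth} with $W_\circ=\hat W$. Suppose first that $\eta>0$. Lemma~\ref{lem:growth}(i), \eqref{eq:eta} and the definition of $c(B)$ give, for any $\rho>0$,
\[
2(F(W)-F^*)\ge c(B)\min\Big\{\eta,\frac\lambda{2\rho}\Big\}\|W-\hat W\|_F^2\qquad\text{whenever }\|W\|_\op\le\rho .
\]
This proves uniqueness. Every iterate has $\|W^{(k)}\|_\op\le\|\hat W\|_\op+e_0$, so Lemma~\ref{lem:descent} with $Z=\hat W$ and $n=1$ gives \eqref{eq:main}. (If $\|\hat W\|_\op+e_0=0$, all errors vanish.)

Since $\Pi Y=\cA\hat W+\lambda R$ and $\ip{\cA\hat W}R=\|\hat W\|_*\ge0$, we have $\|\cA\hat W\|_F\le\|P_\Omega(Y)\|_F$. Since $q_G(\hat W)=0$, we also have $c(B)\eta\|\hat W\|_F^2\le\|\cA\hat W\|_F^2$. This proves the bound on $\hat W$.

Now let $\eta=0$. The linear map $\Delta\mapsto P_\Omega(G\Delta B')$ sends $\cD(G)$ into the line $\RR J$. It is injective, because $q_G(G\Delta)=0$ and $c(B)>0$. So $\dim\cD(G)\le1$, and Lemma~\ref{lem:upper} applies. This dimension bound holds for every admissible $G$.

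(b) Lemma~\ref{lem:compact} gives an untreated design, an admissible $G=RB$ and a nonzero $\Delta\in\cD(G)$. The $T$ nonzero step vectors $(0,\dots,0,1,\dots,1)'$ span $\RR^T$. As $K<T$, one of them lies outside the column space of $B$. Add a fully observed patient with this treatment vector, so that $J\ne0$ and $\eta>0$. Append a zero row to $R$ and to $G$. Then $G$ is still admissible and $\Delta\in\cD(G)$. Lemma~\ref{lem:lower} shows that the new design is degenerate.

(c) Suppose that the $b_tb_t'$ do not span $\Sym^K$. Choose a nonzero $\Delta\in\Sym^K$ with $b_t'\Delta b_t=0$ for all $t$. Take $N=T$, $\Omega_i=\{i\}$ and $R=I_T$. Then $G=B$ is admissible and $\Delta\in\cD(G)$, so $c(B)=0$.

Now let $T\ge K(K+1)/2$, and let $\Theta$ be the open set of bases for which the $b_tb_t'$ span $\Sym^K$. We check that $\Theta$ has full measure. The spanning property holds for any $T\times K$ matrix whose rows include all sums of two, possibly equal, coordinate vectors. It therefore holds off the zero set of a nonzero polynomial, and so almost surely for a standard Gaussian matrix $X$. It is preserved by invertible right multiplication, and $X(X'X)^{-1/2}$ is a uniformly distributed basis.

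Fix an untreated design. We verify the hypothesis of Lemma~\ref{lem:sard} on $\Theta$. Let $B\in\Theta$, $R\in\cR$, $G=RB$ and $0\ne\Delta\in\cD(G)$. Put
\[
\dot B=(I-BB')R'G\Delta .
\]
Since $B'\dot B=0$, this is a tangent vector at $B$, and $\ip{R\dot B}{G\Delta}=\|\dot B\|_F^2$. Suppose that $\dot B=0$. Then $R'G\Delta=BG'G\Delta=B\Delta$, so $B\Delta B'=R'(G\Delta B')$. The diagonal entries of this identity are
\[
b_t'\Delta b_t=\sum_iR_{it}(G\Delta B')_{it}=0,
\]
because $R$ vanishes off $\Omega$ and $G\Delta B'$ vanishes on $\Omega$. As $B\in\Theta$, this forces $\Delta=0$, a contradiction. So Lemma~\ref{lem:sard} applies. There are countably many designs, and Lemma~\ref{lem:compact} gives $c(B)>0$ for almost every $B$.

(d) Here $K\ge2$, and by (c) the $b_tb_t'$ form a basis of $\Sym^K$. Choose $\Delta\in\Sym^K$ with $b_1'\Delta b_1=1$, $b_2'\Delta b_2=-1$ and $b_t'\Delta b_t=0$ for $t\ge3$. Take $N=T$ and $\Omega_i=\{i\}$. Treat patients $1$ and $2$ from the first time on, and treat no one else. Then $J=\diag(1,1,0,\dots,0)$, and $R=\diag(1,-1,1,\dots,1)$ lies in $\cR$. The matrix $G=RB$ satisfies $G'G=I$ and $P_\Omega(G\Delta B')=J$. So $\eta=0$ and $0\ne\Delta\in\cD(G)$. By the dimension bound in (a), $\dim\cD(G)=1$, and Lemma~\ref{lem:lower} applies.
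\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Fix a design with visits on the original grid, and consider the smooth family $C\mapsto B_C$ on $\{\|C\|_\op<1\}$. Each $R\in\cR$ has the form $[R_0\ 0]$, so $G=RB_C=R_0BC$. For a nonzero $\Delta\in\cD(G)$, take the tangent vector $\dot B$ induced by $\dot C=C\Delta$. Then $R\dot B=G\Delta$ and $\ip{R\dot B}{G\Delta}=\|\Delta\|_F^2>0$.

By Lemma~\ref{lem:sard} and a countable union, almost every $C$ has $\cD(G)=\{0\}$ for all such designs and all admissible $G$. Lemma~\ref{lem:upper} gives uniqueness and linear convergence. For the last assertion, restrict the infimum defining $c(B_C)$ to visit sets in the original grid. The proof of Lemma~\ref{lem:compact} shows that the restricted infimum is attained, so it is positive. The proof of \eqref{eq:main} applies with this constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dropout}]
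In (a) and (b), order the patients so that $\Omega_1\supseteq\Omega_2\supseteq\cdots$, and take $R$ and $G$ from Lemma~\ref{lem:growth} with $W_\circ=\hat W$.

(a) For any $H$, put $X=P_\Omega(HB')$ and $M=HG'=HB'R'$. For $j\ge i$, row $j$ of $R$ is supported in $\Omega_i$, so
\begin{equation}\label{eq:triangular}
M_{ij}=(XR')_{ij}\qquad(j\ge i).
\end{equation}
Let $d$, $u$ and $l$ be the Frobenius norms of the diagonal, strictly upper and strictly lower parts of $M$. Then $d^2+u^2+l^2\le\|H\|_F^2$ and $d^2+u^2\le\|R\|_\op^2\|X\|_F^2$. Hence
\[
\tr((G'H)^2)=\tr M^2\le d^2+2ul\le d^2+2u^2+\tfrac12l^2\le\tfrac12\|H\|_F^2+\tfrac32\|R\|_\op^2\|X\|_F^2 .
\]
Since $\frac12\lambda^2\|R\|_F^2\le F^*\le F_0$, we obtain
\[
\|H\|_F^2\le2q_G(H)+\frac{6F_0}{\lambda^2}\|X\|_F^2 .
\]
If $F_0=0$, then $W=0$ is the only minimizer. Otherwise, $F(W)\le F_0$ implies $\|W\|_\op\le F_0/\lambda$. For such $W$ and $H=W-\hat W$, Lemma~\ref{lem:growth}(i) and \eqref{eq:eta} give
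\[
2(F(W)-F^*)\ge\eta\|X\|_F^2+\frac{\lambda^2}{2F_0}q_G(H)\ge\frac{\eta\lambda^2}{6F_0}\|H\|_F^2 .
\]
This proves uniqueness, and Lemma~\ref{lem:descent} gives the rate.

(b) Put $a=\lambda/(2\sigma)$, so that $r=1-a/(1+2a)$. We first show that
\begin{equation}\label{eq:sharp}
\|P_\Omega^\perp(H)\|_F^2\le r\big(\|H\|_F^2+a\,q_G(H)\big)\qquad\text{for all }H .
\end{equation}
Let $Z=P_\Omega^\perp(H)$. By \eqref{eq:triangular} applied to $Z$, the matrix $ZG'$ is strictly lower triangular, so $q_G(Z)=\|Z\|_F^2$. Let $\mathcal Q$ be the self-adjoint operator of the form $q_G$. Its spectrum lies in $[0,2]$, where $(1+ax)^{-1}\le1-ax/(1+2a)$ by convexity. Thus $\ip Z{(\mathrm{Id}+a\mathcal Q)^{-1}Z}\le r\|Z\|_F^2$. By the Cauchy--Schwarz inequality,
\[
\|Z\|_F^4=\ip ZH^2\le r\|Z\|_F^2\,\ip H{(\mathrm{Id}+a\mathcal Q)H},
\]
which gives \eqref{eq:sharp}.

Now put $Z_k=P_\Omega^\perp(W^{(k)}-\hat W)$, $W_+=W^{(k+1)}$ and $H=W_+-\hat W$. The iteration reads $W_+=S_\lambda(\hat W+\lambda G+Z_k)$. So $G_+=G+(Z_k-H)/\lambda$ lies in $\partial\|W_+\|_*$, and $\|G_+-G\|_\op\le2e_k/\lambda$. Since $q_G(\hat W)=q_{G_+}(W_+)=0$, two applications of \eqref{eq:matrix} give
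\[
\ip H{G_+-G}=\big(\|W_+\|_*-\ip G{W_+}\big)+\big(\|\hat W\|_*-\ip{G_+}{\hat W}\big)\ge\frac{q_G(H)+q_{G_+}(H)}{4(\sigma+e_k)} .
\]
Also $|q_{G_+}(H)-q_G(H)|\le2\|G_+-G\|_\op\|H\|_F^2$. Hence, for a constant $L$ independent of $k$,
\[
\ip{Z_{k+1}}{Z_k}=\ip H{Z_k}=\|H\|_F^2+\lambda\ip H{G_+-G}\ge(1-Le_k)\big(\|H\|_F^2+a\,q_G(H)\big).
\]
By \eqref{eq:sharp}, $\|Z_{k+1}\|_F\le r\|Z_k\|_F/(1-Le_k)$ for all large $k$. Part (a) gives $\sum_ke_k<\infty$, so $\|Z_k\|_F=O(r^k)$. Since $S_\lambda$ is nonexpansive and $\hat W=S_\lambda(\hat W+\lambda G)$, we have $e_{k+1}\le\|Z_k\|_F$. This proves the upper bound.

For the lower bound, put $x=\lambda+\sigma$ and $X(h)=\left(\begin{smallmatrix}0&x\\x&h\end{smallmatrix}\right)$. Observe all entries of $X(0)$ except $(2,2)$. For $0\le h<\sigma$, the eigenvalues of $X(h)$ have opposite signs and exceed $\lambda$ in absolute value, so
\[
S_\lambda(X(h))=X(h)-\lambda\,\frac{2X(h)-hI}{\sqrt{4x^2+h^2}} .
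\]
The matrix $S_\lambda(X(0))$ is a fixed point of the iteration, so it equals $\hat W$, and its spectral norm is $\sigma$. If the $(2,2)$ entry $h_0$ of $W^{(0)}$ lies in $(0,\sigma)$, the later $(2,2)$ entries stay in this interval and satisfy $h_{k+1}=h_k\big(1-\lambda/\sqrt{4x^2+h_k^2}\big)\ge rh_k$. Hence $e_k\ge h_0r^k$.

(c) If the design is not monotone, there are patients $i,j$ and times $s\in\Omega_i\setminus\Omega_j$ and $t\in\Omega_j\setminus\Omega_i$. Let $G$ have ones at $(i,s)$ and $(j,t)$, and zeros elsewhere. Let $\Delta$ have ones at $(s,t)$ and $(t,s)$, and zeros elsewhere. Then $G$ is admissible and $G'G\Delta=\Delta$. The matrix $G\Delta$ is supported on the unobserved entries $(i,t)$ and $(j,s)$. So $\Delta\in\cD(G)$, and Lemma~\ref{lem:lower} applies with $\eta=1$.
\end{proof}

\end{document}
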